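# Varying coefficient model with informative observation times: minimax rates without positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse intensity weighting corrects varying coefficient models for informative observation times. It needs a correct intensity model, and it needs positivity: a visit must be possible whatever the earlier outcomes were. Eligibility windows and stopping thresholds violate positivity by design. We show that both requirements can be removed when the measurement error has a Gaussian component, and we determine the price. The intensity may be any bounded function of the observed history and may vanish, provided that visits pooled over subjects cover the study period. The laws of the random effect and of the error are unknown. If the random effect and the remaining error are bounded, the minimax mean integrated squared error is $n^{-1/2+o(1)}$, however smooth the coefficients are. For tails of order $\exp(-x^\gamma)$ with $\gamma>2$, the exponent $1/2$ becomes $(\gamma-2)/(2\gamma-2)$. For Gaussian tails the risk is $\exp\{-\Theta(\log n/\log\log n)\}$. A finite sequence of ridge regressions attains these rates without estimating the intensity. For $\gamma>2$ and one-sided selection, the same estimator attains the classical nonparametric rate up to a factor $n^{o(1)}$. We also construct uniformly valid pointwise confidence intervals.

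## 1 Introduction

Longitudinal studies in medicine often ask how the effect of a covariate changes as a disease progresses. Two features of follow-up make this hard. First, visits respond to earlier measurements, through decisions that are seldom recorded. Second, some measurements rule out further visits altogether. A patient may be invited back only if a screening score lies in a given range, and an animal may leave a study once its tumour exceeds a given size. No later outcome is then seen for an entire set of histories.

Estimation in the varying coefficient model (Hoover et al., 1998) is well understood when visit times are unrelated to outcomes. Huang, Wu and Zhou (2002, 2004) developed the spline theory. For coefficients with $p$ derivatives, the benchmark for squared error is the rate $n^{-2p/(2p+1)}$ of Stone (1982). The design condition behind such results is marginal: visits pooled over subjects must cover the study period.

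For informative times, existing methods model either the visits or the outcomes. Lin, Scharfstein and Rosenheck (2004) introduced inverse intensity weighting, and Sang, Kong and Yang (2025) applied it to functional data. Gu, Xu and Sang (2026), whose paper is our starting point, obtained the benchmark rate for varying coefficients under a proportional intensity model. All three require positivity, and Gu, Xu and Sang leave outcome-related dropout to future work. Likelihood methods may ignore the visit process (Rubin, 1976), but they specify the law of the outcomes, as in Lipsitz et al. (2002). The closest result in that direction is due to Aue, Hörmann and Ofner (2026), who obtain minimax rates under threshold dropout for Gauss–Markov trajectories.

In this article we ask what can be estimated with no model for the visits, no parametric law for the trajectories, and only the marginal design condition. We assume that the measurement error contains a Gaussian component of unknown variance. The answer depends on a tail index $\gamma$ of the latent variables, and on whether selection is one-sided, meaning that subjects whose readings all lie on one side of a threshold remain under observation. The minimax mean integrated squared error is as follows.

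| Latent tails | Arbitrary visit rule | One-sided selection |
|---|---|---|
| bounded, $\gamma=\infty$ | $n^{-1/2+o(1)}$ | $n^{-2p/(2p+1)+o(1)}$ |
| $2<\gamma<\infty$ | $n^{-(\gamma-2)/(2\gamma-2)+o(1)}$ | $n^{-2p/(2p+1)+o(1)}$ |
| sub-Gaussian, $\gamma=2$ | $\exp\{-\Theta(\log n/\log\log n)\}$ | at most $n^{-c}$ |

The column for arbitrary rules is our main result. Its lower bounds hold even if the visit rule is known.

Several ideas come from other problems. Robbins and Zhang (1991) and Eckles et al. (2020) exploit noise in a score to overcome a single assignment at a known cutoff. Eckles et al. note that Gaussian noise gives point identification there. Polynomial extrapolation is used for truncated densities by Daskalakis et al. (2021), and for causal effects without overlap by Cai et al. (2025). Minimax rates for extrapolating an analytic treatment effect appear in arXiv:2612.45279. For a single regression, undersmoothed kernel ridge regression estimates linear functionals without knowledge of the design (Hirshberg, Maleki and Zubizarreta, 2019; Mou et al., 2023). Our problem involves a sequence of unknown selections, and the target is a nonlinear functional of the successive conditional laws. We obtain a linear recursion by estimating joint densities forward in time.

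Section 2 describes the data and the visit rules, and Section 3 constructs the estimator. Section 4 states the rates and the confidence intervals. Section 5 discusses limitations. All proofs are in the Supplementary material that follows it.

## 2 Preliminary setup

### 2.1 Data and outcome model

We observe $n$ independent and identically distributed subjects over the period $[0,1]$. A subject is seen at times $t_1<\dots<t_m$, with $m\ge1$. At visit $j$ we record $t_j$, the covariate $X_j=X(t_j)\in[-1,1]^d$, whose first coordinate is 1, and the outcome
$$
Y_j=\beta(t_j)^{\mathrm T}X_j+b(t_j)+e_j+\sigma\xi_j. \tag{1}
$$
Here $b$ is a centred random function. The $e_j$ are independent centred variables with a common unknown law, possibly degenerate. The $\xi_j$ are independent standard normal, and $\sigma>0$ is unknown.

Let $W$ contain the covariate path, the first visit time $t_1$, and any other determinants of attendance, such as a planned end of follow-up. It need not be observed. We assume that $W$, $b$, $(e_j)$ and $(\xi_j)$ are mutually independent. Write $U_j=(t_j,X_j)$, $\bar Y_j=(Y_1,\dots,Y_j)$, and similarly $\bar U_j$ and $\bar t_j$. The $L^2[0,1]$ norm is $\|\cdot\|_2$. One constant $M\ge1$ is used in all assumptions.

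### 2.2 Visit rules without positivity

**Assumption 1.** For $j\ge2$, given $W$, $b$, and the first $j-1$ visits and their errors, the time of visit $j$ has hazard
$$
\lambda_j(t\mid W,\bar t_{j-1},\bar Y_{j-1})\in[0,M],\qquad t_{j-1}<t\le1 .
$$
Fresh errors $(e_j,\xi_j)$ are drawn at each visit.

We call $\lambda=(\lambda_j)$ the visit rule. It is only required to be measurable. Since it may vanish, it includes dropout triggered by earlier outcomes. Inverse weighting then recovers only the population for which a visit remains possible.

Let $f_j(\bar u_j,\bar y_j)$ be the joint density of $j$ outcomes from (1) at fixed design points $u_l=(t_l,x_l)$, and put $f_0=1$. Call $D=(w,t_2,\dots,t_j)$ a *schedule*, where $w$ is a value of $W$. A schedule determines $\bar u_j$. Let $\pi_j$ be the law of $W$ combined with Lebesgue measure on $\{t_1<t_2<\dots<t_j\le1\}$. Its total mass is at most one. Put
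$$
g_j(D,\bar y_{j-1})=\prod_{l=2}^j\lambda_l(t_l)\exp\Big\{-\int_{t_{l-1}}^{t_l}\lambda_l(t)\,dt\Big\}\le M^{j-1}.
$$
This factor involves neither $b$ nor the $e_l$. Conditioning on them and then integrating them out shows that, on $\{m\ge j\}$,
$$
(D,\bar Y_j)\ \text{ has density }\ g_j(D,\bar y_{j-1})\,f_j(\bar u_j,\bar y_j)\ \text{ with respect to }\ \pi_j\otimes d\bar y_j. \tag{2}
$$
In particular, given $m\ge j$ and $(\bar U_j,\bar Y_{j-1})$, the outcome $Y_j$ has density $f_j/f_{j-1}$, whatever the rule.

The data therefore describe $f_j$ wherever $g_j>0$. As a Gaussian convolution, $f_j$ is entire in $\bar y_j$, so it can be continued to histories that never lead to a visit. Finally,
$$
\int y_jf_j(\bar u_j,\bar y_j)\,d\bar y_j=\beta(t_j)^{\mathrm T}x_j .
$$
The question is how accurately these steps can be carried out.

## 3 Estimation procedure

The procedure uses $M$, the smoothness $p$ and the tail index $\gamma\in[2,\infty]$ of Assumption 3 below. Throughout, $n$ is large. Fix an integer $k\ge2$ such that
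$$
d\sum_{j>k}\frac{M^{j-1}}{(j-2)!}\le\frac1{4M}. \tag{3}
$$
Only the first $k$ visits of a subject are used. Split the subjects into folds $0,\dots,k$, each of size $N=\lfloor n/(k+1)\rfloor$. Set
$$
\theta=1-\frac2\gamma,\qquad R=2\Big\lceil\frac{\log n}{(\log\log n)^2}\Big\rceil,\qquad L=\frac{\log n}{(\log\log n)^3},\qquad \eta=\frac{(\log n)^2}{n}.
$$

### 3.1 Estimation of the error scale

Suppose that $\gamma>2$, and put $\rho=L^{-\theta}$. Let $\mathrm{He}_R(y;v)=E(y+\mathrm i\sqrt v\,\xi)^R$ with $\xi$ standard normal. Let $\widehat\Psi(v)$ be the average of $\mathrm{He}_R(Y_1;v)$ over fold 0, and let $M_R=(d+2)MR^{1/\gamma}$. Define $\hat\sigma^2$ as the smallest $v\in[M^{-2},M^2]$ with $\widehat\Psi(v)\le2M_R^R$, or as $M^2$ if there is none. This adapts the moment approach of Lindsay (1989); see also Kotekal and Gao (2024).

If $\gamma=2$, put $\hat\sigma=1/M$ and $\rho=1-\delta$. Here $\delta\le1/(4M^4)$ is a positive constant depending only on $(d,M)$, fixed in the proof of Lemma 2.

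Divide all outcomes in folds $1,\dots,k$ by $\hat\sigma$. From now on $Y_j$, $f_j$ and $g_j$ refer to this scale, and $s=\sigma/\hat\sigma$.

### 3.2 Estimation of varying coefficients

Let $\mathbb W_j$ be the Hilbert tensor product of the first-order Sobolev spaces of the $j(d+1)$ coordinates of $\bar u_j$. Its squared norm sums the squared $L^2$ norms of all derivatives of order at most one in each coordinate. Write $\phi$ for the standard normal density in any dimension. Let $\mathcal H_j$ consist of the functions
$$
h_j(\bar u_j,y)=\phi(y)\sum_{a\in\mathbb N_0^j}c_a(\bar u_j)\,y^a,\qquad
\|h_j\|^2=\sum_a a!\,\rho^{-|a|}\|c_a\|_{\mathbb W_j}^2<\infty,
$$
where $y\in\mathbb R^j$. For $r\le k$, let $\mathcal V_r$ consist of the tuples $h=(\alpha,h_1,\dots,h_r)$ such that $\alpha$ lies in the first-order Sobolev space of $\mathbb R^d$-valued functions on $[0,1]$, $h_j\in\mathcal H_j$, and
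$$
\int y_jh_j(\bar u_j,y)\,dy=\alpha(t_j)^{\mathrm T}x_j\qquad(j=1,\dots,r). \tag{4}
$$
This is a closed subspace of the direct sum, and we give it the direct sum norm. The target is $f^{(r)}=(\beta/\hat\sigma,f_1,\dots,f_r)$.

For $r=1,\dots,k$ we compute $\hat h^{(r)}\in\mathcal V_r$ from fold $r$. Each subject draws an independent label $J$, uniform on $\{1,\dots,k\}$, and is *active* if $J\le\min(r,m)$. For an active subject define $A:\mathcal V_r\to L^2(\mathbb R)$ and $\hat\omega$ by
$$
(Ah)(y)=h_J(\bar U_J,\bar Y_{J-1},y),\qquad
\hat\omega=\hat h^{(r-1)}_{J-1}(\bar U_{J-1},\bar Y_{J-1}),
$$
with $\hat\omega=1$ if $J=1$. For an inactive subject, $A=0$. Indexing subjects by $i$, put
$$
\hat h^{(r)}=\operatorname*{arg\,min}_{h\in\mathcal V_r}\ \frac1N\sum_{i\ \mathrm{active}}\Big\{\int(A_ih)^2dy-2\hat\omega_i\,(A_ih)(Y_{iJ_i})\Big\}+\eta\|h\|^2. \tag{5}
$$
This is a ridge regression with Gram operator $\widehat S_r=N^{-1}\sum_iA_i^*A_i$. If $\hat\omega$ were equal to $f_{J-1}$, the expectation of the average in (5) would be $E\int\{A(h-f^{(r)})\}^2dy$ plus a constant, under every visit rule.

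Let $\tilde\beta$ be $\hat\sigma$ times the component $\alpha$ of $\hat h^{(k)}$. Let $\Pi$ be the $L^2$ projection onto piecewise polynomials of degree below $p$ on $\lceil n^{1/(2p+1)}\rceil$ equal intervals. Our estimator $\hat\beta$ is $\Pi\tilde\beta$ with each coordinate truncated to $[-M,M]$.

## 4 Asymptotic properties and inference

### 4.1 Regularity conditions and asymptotic properties

**Assumption 2.** For every continuous $\alpha:[0,1]\to\mathbb R^d$,
$$
E\sum_{j=1}^m\{\alpha(t_j)^{\mathrm T}X_j\}^2\ge M^{-1}\|\alpha\|_2^2 .
$$

**Assumption 3.** Each coordinate of $\beta$ has $C^p$ norm at most $M$, for an integer $p\ge1$, and $M^{-1}\le\sigma\le M$. The paths of $b$ are absolutely continuous. For every $r\ge1$, the variables $\|b\|_\infty+\|b'\|_2$ and $e_1$ have $L^r$ norm at most $Mr^{1/\gamma}$.

**Assumption 4.** There is a rule $\lambda^*$ that satisfies Assumptions 1 and 2 and does not depend on outcomes. There is also a fixed sign $\pm$ such that $\lambda_j\ge\lambda_j^*$ whenever $\pm Y_l\ge M$, on the original scale, for all $l<j$.

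Assumption 2 is the marginal design condition. For $d=1$ it says that the population visit rate is bounded away from zero. In Assumption 3, $\gamma=\infty$ means boundedness, and $\gamma=2$ admits Gaussian random effects. Assumption 4 defines one-sided selection. It holds, for instance, if a Poisson schedule is stopped as soon as a reading crosses a fixed threshold. It also holds if the intensity is bounded away from zero.

Let $\mathcal P_\gamma$ be the class of models satisfying Assumptions 1–3. Let $\mathcal P_\gamma^+$ be the subclass that also satisfies Assumption 4. Define
$$
\mathcal R_n(\mathcal P)=\inf_{\check\beta}\sup_{\mathcal P}E\|\check\beta-\beta\|_2^2,\qquad
\kappa=\frac{\theta}{1+\theta}=\frac{\gamma-2}{2\gamma-2},
$$
with $\kappa=1/2$ for $\gamma=\infty$. Constants $c,C>0$ and all $o(1)$ terms depend only on $(d,p,M,\gamma)$. For the lower bounds we take $M\ge M_0(p)$.

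**Theorem 1.** *If $2<\gamma\le\infty$, then*
$$
\mathcal R_n(\mathcal P_\gamma)=n^{-\kappa+o(1)}.
$$
*If $\gamma=2$, then*
$$
\exp\Big(-\frac{C\log n}{\log\log n}\Big)\le\mathcal R_n(\mathcal P_2)\le\exp\Big(-\frac{c\log n}{\log\log n}\Big).
$$
*The estimator $\hat\beta$ attains the upper bounds. The lower bounds hold even if the error law and the visit rule are known.*

**Remark 1.** The worst-case exponent does not involve $p$. It is reached by an ordinary design, in which subjects are invited to one follow-up visit if their baseline reading lies in a fixed interval. Over the whole class, ignorance of the visit rule costs nothing in the exponent.

**Theorem 2.** *If $2<\gamma\le\infty$, the same estimator satisfies*
$$
\sup_{\mathcal P^+_\gamma}E\|\hat\beta-\beta\|_2^2\le n^{-2p/(2p+1)+o(1)},
$$
*and $\mathcal R_n(\mathcal P_\gamma^+)\ge cn^{-2p/(2p+1)}$. If $\gamma=2$, its risk over $\mathcal P_2^+$ is at most $n^{-c}$.*

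**Remark 2.** The estimator is not told the threshold, its direction, or whether Assumption 4 holds. The two theorems separate failures of positivity that look alike. For $\gamma>2$, retaining the subjects above a cutoff preserves the classical exponent, while retaining those between two cutoffs need not.

**Remark 3.** The Gaussian component cannot simply be omitted. Suppose there is no error, $Y_1=b(0)=\pm1$, and only subjects with $Y_1=1$ return. The later trajectories of the other subjects, and hence $\beta$, can be changed without affecting the data.

### 4.2 Inference on varying coefficients

Let $\ell_{l,t}\in\mathcal V_k$ represent the functional $h\mapsto\alpha_l(t)$. Put $\widehat V_r(\ell)=\langle\ell,(\widehat S_r+\eta)^{-1}\ell\rangle$, and define the interval
$$
I_l(t)=\tilde\beta_l(t)\pm e^R\hat\sigma\{\eta\widehat V_k(\ell_{l,t})\}^{1/2}.
$$

**Theorem 3.** *For every $\gamma\in[2,\infty]$, $P\{\beta_l(t)\in I_l(t)\}\to1$ uniformly over $\mathcal P_\gamma$, $l$ and $t$. With probability tending to one uniformly over $\mathcal P_\gamma$, the quantity $\sum_l\int_0^1|I_l(t)|^2dt$ obeys the upper bound of Theorem 1.*

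## 5 Discussion

Coverage of the study period by the population as a whole is enough for consistent estimation under every bounded visit rule, and Theorem 1 gives the worst-case cost.

The results trade assumptions on visits for assumptions on outcomes, so they do not contain those of Gu, Xu and Sang (2026). Those authors need neither a Gaussian error component nor differentiable random effects, and they assume only finitely many moments. We also take visiting at random to hold given the whole latent path, as in Sang, Kong and Yang (2025).

The factors $n^{o(1)}$ can be large, the intervals are conservative, and we make no claim about performance at moderate sample sizes. The sharp exponent for $\mathcal P_2^+$, adaptation to $\gamma$, and rates for the covariance function of $b$ remain open.

## Supplementary material

Products of cosines form an orthonormal basis $(\varphi_\nu)$ of $\mathbb W_j$ with $\|\varphi_\nu\|_\infty\le C\prod_l(1+\nu_l)^{-1}$. Hence
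$$
\sum_\nu\|\varphi_\nu\|_\infty^q<\infty\quad\text{for every }q>1. \tag{6}
$$
In particular, the norm of $\mathbb W_j$ dominates the supremum norm. The Cauchy–Schwarz inequality gives
$$
|h_j(\bar u_j,y)|\le C\|h_j\|\exp\{-(1-\rho)|y|^2/2\}, \tag{7}
$$
and $1-\rho\ge c$. Put $\zeta=1+\|b\|_\infty+\|b'\|_2+\sum_{l\le k}|e_l|$, so that $(E\zeta^r)^{1/r}\le Cr^{1/\gamma}$.

### S.1 The scale and the norm of the target

For $\gamma>2$, let $\mathcal E_0$ be the event $\{0\le1-s^{-2}\le\rho/2\}$. For $\gamma=2$, let it be the sure event. In both cases $1\le s\le M^2$ on $\mathcal E_0$.

**Lemma 1.** $P(\mathcal E_0^c)\le n^{-1+o(1)}$.

*Proof.* Let $\gamma>2$. On the original scale, $Y_1=Z+\sigma\xi_1$, where $Z$ is independent of $\xi_1$ and $EZ^R\le M_R^R$. For $v\le\sigma^2$,
$$
\Psi(v):=E\widehat\Psi(v)=E\{Z+(\sigma^2-v)^{1/2}\xi\}^R .
$$
Thus $\Psi(\sigma^2)\le M_R^R$. Every nonzero term of the binomial expansion is positive, so also $\Psi(v)\ge(\sigma^2-v)^{R/2}(R/2)!$.

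For $v\le M^2$, the coefficients of $\mathrm{He}_R(\cdot;v)$ and the first $2R$ moments of $Y_1$ are at most $(CR)^{CR}=n^{o(1)}$. By Chebyshev's inequality, $\sup_{0\le v\le M^2}|\widehat\Psi(v)-\Psi(v)|\le1$ outside an event of probability $n^{-1+o(1)}$. Then $\hat\sigma\le\sigma$ and $\Psi(\hat\sigma^2)\le3M_R^R$. It follows that $\sigma^2-\hat\sigma^2\le CR^{-\theta}=o(\rho)$. ∎

Through Section S.3 we condition on fold 0 and assume that $\mathcal E_0$ holds. Since $s\ge1$, we have $f_j\le f_{j-1}\le1$.

**Lemma 2.** *The tuple $f^{(k)}$ belongs to $\mathcal V_k$ and has norm at most $B$, where $B=e^{CL}$ if $\gamma>2$ and $B=C\ge1$ if $\gamma=2$.*

*Proof.* Put
$$
Z_l(u)=\frac{\beta(t)^{\mathrm T}x+b(t)+e_l}{\hat\sigma},\qquad F(z,y)=\frac1s\exp\Big\{\frac{y^2}2-\frac{(y-z)^2}{2s^2}\Big\}.
$$
Then $f_j$ is the expectation of the tensor product of the functions $G_l(u,y)=\phi(y)F\{Z_l(u),y\}$, $l\le j$. Hence $\|f_j\|\le E\prod_{l\le j}\|G_l\|$. Orthogonality of monomials on $\mathbb C$ gives
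$$
\|G_l\|^2=\frac\rho\pi\int_{\mathbb C}\|F\{Z_l(\cdot),y\}\|_{\mathbb W_1}^2\,e^{-\rho|y|^2}\,dy .
$$
The function $Z_l$ is affine in $x$, and at most one derivative is taken in $t$. The chain rule therefore gives
$$
\|F\{Z_l(\cdot),y\}\|_{\mathbb W_1}\le C(\zeta+|y|)^{d+2}\sup_{|z|\le C\zeta}|F(z,y)|.
$$
For $y=y'+\mathrm iy''$ and real $z$,
$$
|F(z,y)|^2e^{-\rho|y|^2}\le\exp\{(1-\rho)y'^2-(y'-z)^2/s^2-\rho y''^2\}. \tag{8}
$$

If $\gamma>2$, the exponent in (8) is at most $-\rho|y|^2/4+4z^2/\rho$. Thus $\|G_l\|\le\exp(C\zeta^2/\rho)$, and
$$
\|f_j\|\le\sum_{r\ge0}\frac{(C/\rho)^r}{(r!)^\theta}\le2\exp(C\rho^{-1/\theta})\le e^{CL}.
$$
For the second inequality, write $x^r/(r!)^\theta=2^{-r}\{(2x)^{r/\theta}/r!\}^\theta$.

If $\gamma=2$, then $s^{-2}\ge4\delta$, and the exponent is at most $-\delta|y|^2+4\delta z^2$. Thus $\|G_l\|\le C_\delta\zeta^{d+2}\exp(C\delta\zeta^2)$, with $C$ free of $\delta$. Since $\zeta$ is sub-Gaussian, a sufficiently small $\delta$ makes $E\prod_{l\le j}\|G_l\|$ bounded.

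Finally, (4) holds because $b$ and the errors are centred. ∎

### S.2 Error of the ridge recursion

Put $S_r=E\widehat S_r$ and $V_r(\ell)=\langle\ell,(S_r+\eta)^{-1}\ell\rangle$. Let $\mathcal D_r$ be generated by the labels and activity indicators in fold $r$, together with $(\bar U_J,\bar Y_{J-1})$ for its active subjects.

We use the following consequence of the operator Bernstein inequality (Minsker, 2017; Tropp, 2015, Chapter 7). Let $T_1,\dots,T_N$ be independent and identically distributed positive operators with $\operatorname{tr}T_i\le u$, $\|ET_1\|\le1$ and $1\le u\le cN$. Then
$$
P\Big(\Big\|N^{-1}\sum_iT_i-ET_1\Big\|>\frac12\Big)\le Cu\,e^{-cN/u}. \tag{9}
$$

**Lemma 3.** *There is an event $\mathcal E$ with $P(\mathcal E^c)\le n^{-2}$ on which $\widehat V_k\le2V_k$, and such that for every $\ell\in\mathcal V_k$,*
$$
E\{\langle\ell,\hat h^{(k)}-f^{(k)}\rangle^2\,1_{\mathcal E}\mid\mathcal D_k\}\le C\eta B^2\,\widehat V_k(\ell).
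$$

*Proof.* For an active subject in fold $r$ with $J\ge2$, let $\chi\in\mathcal V_{r-1}$ represent $h\mapsto h_{J-1}(\bar U_{J-1},\bar Y_{J-1})$. For other subjects put $\chi=0$. Each outcome has conditional density at most one, so
$$
E\langle\chi,h\rangle^2\le\frac1k\sum_{j<r}E\Big[1\{m\ge j\}\int h_j(\bar U_j,\bar Y_{j-1},y)^2dy\Big]=\langle h,S_{r-1}h\rangle .
$$
Let $\mathcal E_r\in\mathcal D_r$ be the event that
$$
S_r+\eta\preceq2(\widehat S_r+\eta),\qquad N^{-1}\sum_i\chi_i\otimes\chi_i\preceq2(S_{r-1}+\eta),
$$
with the second condition omitted for $r=1$. By (7), $A_i^*A_i$ and $\chi_i\otimes\chi_i$ have traces at most $C$. Conjugate them by $(S_r+\eta)^{-1/2}$ and $(S_{r-1}+\eta)^{-1/2}$, respectively, and apply (9) with $u=C/\eta$. This shows that $\mathcal E=\bigcap_{r=1}^k\mathcal E_r$ has the required probability.

We prove the inequality by induction, with $r$ in place of $k$ and $\mathcal E_1\cap\dots\cap\mathcal E_r$ in place of $\mathcal E$. Put $v=(\widehat S_r+\eta)^{-1}\ell$ and $a_i=A_iv$. These are $\mathcal D_r$-measurable, and
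$$
\widehat V_r(\ell)=N^{-1}\sum_i\int a_i^2\,dy+\eta\|v\|^2. \tag{10}
$$
For active subjects put $\tilde a_i=a_i(Y_{iJ_i})$ and $\omega_i=f_{J_i-1}(\bar U_{i,J_i-1},\bar Y_{i,J_i-1})\le1$. The sums below run over these subjects. By (2),
$$
\int a_i\,A_if^{(r)}dy=\omega_iE(\tilde a_i\mid\mathcal D_r),\qquad E(\tilde a_i^2\mid\mathcal D_r)\le\int a_i^2\,dy.
$$
The normal equation of (5) gives $\langle\ell,\hat h^{(r)}\rangle=N^{-1}\sum_i\hat\omega_i\tilde a_i$. Hence
$$
\langle\ell,\hat h^{(r)}-f^{(r)}\rangle=-\eta\langle v,f^{(r)}\rangle+\frac1N\sum_i\omega_i\{\tilde a_i-E(\tilde a_i\mid\mathcal D_r)\}+\langle\ell',\hat h^{(r-1)}-f^{(r-1)}\rangle,
$$
where $\ell'=N^{-1}\sum_i\tilde a_i\chi_i$. The last term is absent for $r=1$.

By (10), the square of the first term is at most $\eta B^2\widehat V_r(\ell)$. The second term has conditional second moment at most $\widehat V_r(\ell)/N$.

For the third term, $\ell'$ depends only on fold $r$, which is independent of the earlier folds. Given fold $r$, the induction hypothesis bounds its second moment on $\mathcal E_1\cap\dots\cap\mathcal E_{r-1}$ by $C\eta B^2V_{r-1}(\ell')$. On $\mathcal E_r$, the Cauchy–Schwarz inequality gives
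$$
V_{r-1}(\ell')=\sup_{h\ne0}\frac{\langle\ell',h\rangle^2}{\langle h,(S_{r-1}+\eta)h\rangle}\le\frac2N\sum_i\tilde a_i^2 .
$$
By (10), the right side has conditional expectation at most $2\widehat V_r(\ell)$ given $\mathcal D_r$. This completes the induction. ∎

### S.3 Extrapolation

Write $S=S_k$. For $h\in\mathcal V_k$ and a schedule $D$ of length $j$, put
$$
H(y)=\frac{h_j(\bar u_j,y)}{\phi(y)}=\sum_ac_a(\bar u_j)y^a,\qquad Q=Q_{j,D}(h)=\int g_jf_{j-1}h_j^2\,dy .
$$
By (2),
$$
\langle h,Sh\rangle=\frac1k\sum_{j\le k}\int Q_{j,D}(h)\,\pi_j(dD). \tag{11}
$$
The next lemma converts marginal coverage into a set of outcome histories from which we can extrapolate. Lebesgue measure is written $|\cdot|$.

**Lemma 4.** *There are sets $\mathcal G_j$ of schedules such that, for every continuous $\alpha$,*
$$
\|\alpha\|_2^2\le C\sum_{j\le k}\int_{\mathcal G_j}\{\alpha(t_j)^{\mathrm T}x_j\}^2d\pi_j. \tag{12}
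$$
*They can be chosen with the following properties.*

*(a) Under $\mathcal P_\gamma$, there is a constant $T_0\ge1$ such that each $D\in\mathcal G_j$ admits a set $\Omega\subset[-T_0,T_0]^j$ with $|\Omega|\ge c$ and $\int_\Omega H^2\le CQ$ for all $h$.*

*(b) Under $\mathcal P_\gamma^+$, for each $D\in\mathcal G_j$ and $T\ge2M^2$, the set $\Omega=\pm[T/2,T]^j$ satisfies $\int_\Omega H^2\le e^{CT^2}Q$ for all $h$.*

*Proof.* Let $p_j(D)=\int g_jf_{j-1}\,d\bar y_{j-1}\le M^{j-1}$ be the density of the schedule, so that $p_1=1$. Assumption 2 reads
$$
\sum_j\int p_j\{\alpha(t_j)^{\mathrm T}x_j\}^2d\pi_j\ge\|\alpha\|_2^2/M .
$$
For $j\ge2$ we have $\int\{\alpha(t_j)^{\mathrm T}x_j\}^2d\pi_j\le d\|\alpha\|_2^2/(j-2)!$. By (3), the terms with $j>k$ contribute at most $\|\alpha\|_2^2/(4M)$. So do the schedules with $p_j<c_0:=1/(12dM)$. Thus (12) holds with $\mathcal G_j=\{p_j\ge c_0\}$.

For (a), Markov's inequality provides $T_0$ such that $f_{j-1}$ has mass at most $c_0/(2M^k)$ outside $[-T_0,T_0]^{j-1}$, for every design. If $D\in\mathcal G_j$, the integral of $g_jf_{j-1}$ over this cube is at least $c_0/2$. The integrand is at most $M^k$, so it exceeds a positive constant on a subset of measure at least $c$. Let $\Omega$ be the product of that subset and $[-T_0,T_0]$. For $j=1$, take $\Omega=[-T_0,T_0]$.

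For (b), define $\mathcal G_j$ from the rule $\lambda^*$ instead. Its schedule density is $g_j^*$, which does not depend on outcomes, and (12) follows as before. On $\Omega$, Assumption 4 gives $g_j\ge e^{-M}g_j^*\ge c$. Since $P(\zeta\le C)\ge1/2$, we also have $f_{j-1}\phi^2\ge e^{-CT^2}$ there. ∎

**Lemma 5.** *Let $K\ge1$ be an integer, let $1\le T\le\sqrt K$, and let $H_K$ be the Taylor polynomial of $H$ of total degree $K$. Then*
$$
\sup_{[-T,T]^j}|H-H_K|^2\le C^K\|h\|^2(\rho T^2/K)^K. \tag{13}
$$
*If $\Omega\subset[-T,T]^j$ and $|\Omega|\ge\varepsilon T^j$, then*
$$
\max_{|a|\le K}c_a^2T^{2|a|}+\sup_{[-T,T]^j}H^2\le C_\varepsilon^K\Big\{\int_\Omega H^2+\|h\|^2(\rho T^2/K)^K\Big\}. \tag{14}
$$

*Proof.* By the Cauchy–Schwarz inequality, the left side of (13) is at most
$$
C\|h\|^2\sum_{r>K}\frac{x^r}{r!}\le C\|h\|^2\frac{x^Ke^x}{K!},\qquad x=j\rho T^2\le jK .
$$
This proves (13).

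The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$
\sup_{\mathcal C}|P|\le(4j|\mathcal C|/|\Omega'|)^K\sup_{\Omega'}|P|
$$
for a polynomial $P$ of degree at most $K$, a convex body $\mathcal C\subset\mathbb R^j$ and a measurable $\Omega'\subset\mathcal C$ of positive measure. Apply it to $H_K$ and the cube, taking for $\Omega'$ the part of $\Omega$ on which $H_K^2\le2|\Omega|^{-1}\int_\Omega H_K^2$. This part has measure at least $|\Omega|/2$. With (13), we obtain the bound in (14) for $\sup H_K^2$ and for $\sup H^2$.

Finally, expansion in Chebyshev polynomials shows that the coefficients of $y\mapsto H_K(Ty)$ are at most $C^K$ times its supremum on $[-1,1]^j$. ∎

Let $\Gamma:\mathcal V_k\to L^2([0,1],\mathbb R^d)$ map $h$ to $\alpha$, and put $\Xi=\Gamma(S+\eta)^{-1/2}$.

**Proposition 1.**

*(a) If $\gamma>2$, then $\|\Xi\|_{\mathrm{HS}}^2\le n^{1-\kappa+o(1)}$ on $\mathcal P_\gamma$.*

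*(b) If $\gamma>2$, then $\|\Xi\|_{\mathrm{op}}^2\le n^{o(1)}$ on $\mathcal P_\gamma^+$.*

*(c) If $\gamma=2$, then $\|\Xi\|_{\mathrm{HS}}^2\le n\exp(-c\log n/\log\log n)$ on $\mathcal P_2$, and $\|\Xi\|_{\mathrm{HS}}^2\le n^{1-c}$ on $\mathcal P_2^+$.*

*Proof.* By (4),
$$
\alpha(t_j)^{\mathrm T}x_j=\sum_a\mu_ac_a(\bar u_j),\qquad \mu_a=\int y_jy^a\phi(y)\,dy,\qquad \mu_a^2\le2^{|a|}a!. \tag{15}
$$
Put $\mathcal M^2=Q+\|h\|^2/n$. By (11), $\int\mathcal M^2d\pi_j\le k\langle h,(S+\eta)h\rangle$.

*(a)* Let $K$ be the least integer with $(\rho/K)^K\le1/n$. Then $K\sim\log n/\{(1+\theta)\log\log n\}$, so
$$
C^K=n^{o(1)},\qquad \rho^K=n^{-\kappa+o(1)},\qquad (\rho K)^K=n^{1-2\kappa+o(1)},\qquad \rho K\ge1 .
$$
For fixed $j$, let $P_a$ map $h$ to $c_a$, regarded as an element of $L^2(\mathcal G_j,\pi_j)$. Put $\Xi_a=P_a(S+\eta)^{-1/2}$. By (12), (15) and the triangle inequality, it suffices to bound $\sum_a|\mu_a|\,\|\Xi_a\|_{\mathrm{HS}}$ for each $j$.

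The operator $P_a$ is a map into $\mathbb W_j$ of norm at most $(\rho^{|a|}/a!)^{1/2}$, followed by the embedding into $L^2(\mathcal G_j,\pi_j)$. For $q\le2$, the sum of the $q$th powers of the singular values of an operator is at most the sum of the $q$th powers of the norms of the images of any orthonormal basis. By (6), the singular values $s_i$ of $P_a$ therefore satisfy
$$
\sum_is_i^q\le C_q(\rho^{|a|}/a!)^{q/2}\qquad(1<q\le2). \tag{16}
$$

Suppose that $|a|\le K$. Lemma 4(a) and (14) with $T=T_0$ give $c_a^2\le C^K\mathcal M^2$ on $\mathcal G_j$. Integrating, we obtain $P_a^*P_a+\eta\preceq C^K(S+\eta)$. Since $x/(1+x)\le x^{q/2}$ for $x\ge0$,
$$
\|\Xi_a\|_{\mathrm{HS}}^2\le C^K\sum_i\frac{s_i^2}{s_i^2+\eta}\le C^KC_q\,n^{q/2}(\rho^{|a|}/a!)^{1/2}.
$$
Using (15) and $a!\,\rho^{|a|}\le(\rho K)^K$, we get
$$
\mu_a^2\|\Xi_a\|_{\mathrm{HS}}^2\le C_q\,n^{q/2+1/2-\kappa+o(1)}.
$$
There are at most $(K+1)^k$ such indices, and $q>1$ is arbitrary. Their total contribution to the sum is at most $n^{(1-\kappa)/2+o(1)}$.

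For $|a|>K$, use (16) with $q=2$ and $(S+\eta)^{-1}\preceq n$. These indices contribute at most
$$
C\sqrt n\sum_{|a|>K}(2\rho)^{|a|/2}\le C^K(n\rho^K)^{1/2}=n^{(1-\kappa)/2+o(1)}.
$$

*(b)* Let $K$ be the least integer with $\rho^K\le1/n$. Again $C^K=n^{o(1)}$. Lemma 4(b) and (14) with $T=\sqrt K$ give, on $\mathcal G_j$,
$$
a!\,c_a^2\le K^{|a|}c_a^2\le C^K\mathcal M^2\qquad(|a|\le K).
$$
Moreover,
$$
\sum_{|a|>K}|\mu_ac_a|\le C\|h\|\sum_{|a|>K}(2\rho)^{|a|/2}\le C^K\|h\|/\sqrt n .
$$
Thus $\{\alpha(t_j)^{\mathrm T}x_j\}^2\le C^K\mathcal M^2$, and (12) yields $\|\alpha\|_2^2\le n^{o(1)}\langle h,(S+\eta)h\rangle$.

*(c)* Take $T=\tau\sqrt K$, where the constant $\tau\le1$ and the integer $K$ are chosen below. Splitting the integral in (4) and using (7),
$$
\{\alpha(t_j)^{\mathrm T}x_j\}^2\le C\sup_{[-T,T]^j}H^2+Ce^{-cT^2}\|h\|^2. \tag{17}
$$
In both cases we show that the supremum is at most $e^{-K}n\mathcal M^2$ on $\mathcal G_j$.

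On $\mathcal P_2$, let $K$ be the least integer with $K^K\ge n$. Then $K\sim\log n/\log\log n$ and $K^K\le eKn$. Lemma 4(a) and (14) at scale $T_0$ give $c_a^2\le C^K\mathcal M^2$ for $|a|\le K$. By (13) at scale $T$, the supremum is at most
$$
C^K(T^{2K}\mathcal M^2+\tau^{2K}\|h\|^2)\le(C_1\tau^2)^Kn\mathcal M^2,
$$
where $C_1\ge1$ does not depend on $\tau$. Take $\tau^2=1/(eC_1)$.

On $\mathcal P_2^+$, Lemma 4(b) and (14) bound the supremum by $C_2^K(Q+\tau^{2K}\|h\|^2)$, where $C_2\ge1$ does not depend on $\tau$. Take $\tau^2=1/(eC_2)$ and $K=\lfloor\log n/\log(eC_2)\rfloor$.

In either case, (12) and (17) give $\|\alpha\|_2^2\le Cne^{-cK}\langle h,(S+\eta)h\rangle$. Now
$$
\|\alpha\|_\infty^2\le C\|\alpha\|_2\|h\|,\qquad \|h\|^2\le n\langle h,(S+\eta)h\rangle .
$$
Therefore $V_k(\ell_{l,t})\le Cne^{-cK/2}$ for all $l$ and $t$. The claim follows from
$$
\|\Xi\|_{\mathrm{HS}}^2=\sum_l\int_0^1V_k(\ell_{l,t})\,dt. \tag{18}
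$$
∎

### S.4 Proofs of the upper bounds and of Theorem 3

Truncation cannot increase the error, and it keeps the loss bounded. The complement of $\mathcal E_0\cap\mathcal E$ therefore contributes at most $n^{-1+o(1)}$ to the risk. Also $\|\Pi\beta-\beta\|_2^2\le Cn^{-2p/(2p+1)}$.

Apply Lemma 3 to $\ell=\Gamma^*\psi$, where $\psi$ runs through an orthonormal basis of the range of $\Pi$. This range has dimension at most $Cn^{1/(2p+1)}$. Conditionally on fold 0 and on $\mathcal E_0$,
$$
E\{\|\Pi(\tilde\beta-\beta)\|_2^2\,1_{\mathcal E}\}\le C\eta B^2\min\big\{\|\Xi\|_{\mathrm{HS}}^2,\ n^{1/(2p+1)}\|\Xi\|_{\mathrm{op}}^2\big\}.
$$
We have $\eta B^2=n^{-1+o(1)}$ if $\gamma>2$, and $\eta B^2\le C(\log n)^2/n$ if $\gamma=2$. Since $\kappa\le1/2<2p/(2p+1)$, Proposition 1 gives all upper bounds in Theorems 1 and 2.

For Theorem 3, apply Lemma 3 to $\ell_{l,t}$ and use Chebyshev's inequality given $\mathcal D_k$. The probability of noncoverage is at most $CB^2e^{-2R}+n^{-1+o(1)}$. This tends to zero because $L=o(R)$. On $\mathcal E_0\cap\mathcal E$, (18) gives
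$$
\sum_l\int_0^1|I_l(t)|^2dt\le Ce^{2R}\eta\|\Xi\|_{\mathrm{HS}}^2 .
$$
Since $R=o(\log n/\log\log n)$, Proposition 1 completes the proof. ∎

### S.5 Proofs of the lower bounds

We work on the original scale, with $\sigma=1$ and $e_j=0$. The covariates are constant in time, and $X_2,\dots,X_d$ here denote coordinates that are independent random signs.

For Theorem 2, take $b=0$ and a single visit at a uniform time, with $\lambda=\lambda^*=0$. This is ordinary nonparametric regression, and the bound is that of Stone (1982).

For Theorem 1, use the rule
$$
t_1=0,\qquad \lambda_2=1\{|Y_1|\le1\},\qquad \lambda_j=0\quad(j\ge3).
$$
We construct two models by a variant of moment matching. For an integer $K\ge1$, put $\Delta=K^{1/\gamma-1}\le1$ and
$$
\nu_l=20^{-K}(-1)^{K-l}\binom{2K}{K+l}e^{l^2\Delta^2/2},\qquad l=-K,\dots,K .
$$
Since $K\Delta\le\sqrt K$, we have $\sum_l|\nu_l|\le(4\sqrt e/20)^K\le e^{-K}$. The binomial theorem gives
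$$
\sum_l\nu_l\,\phi(y-l\Delta)=20^{-K}\phi(y)\{2\sinh(\Delta y/2)\}^{2K}. \tag{19}
$$
Integrating over $y$ and using $|\sinh x|\ge|x|$,
$$
\bar\nu:=\sum_l\nu_l\ge20^{-K}\Delta^{2K}E\xi^{2K}\ge20^{-K}\Delta^{2K}K!. \tag{20}
$$
Thus the function in (19) is very small on $[-1,1]$, while its integral gains the factor $K!$.

Under $P_\pm$, let $(b_1,b_2)=(l\Delta,\pm\operatorname{sign}\nu_l)$ with probability $|\nu_l|$. Let it equal $(0,0)$ with the remaining probability, which exceeds $1/2$. Put
$$
\psi_1(t)=(1-2t)_+,\qquad \psi_2(t)=(2t-1)_+^{p+1},\qquad \beta_1+b=b_1\psi_1+b_2\psi_2,
$$
and let the other coefficients vanish. By symmetry $Eb_1=0$, so $\beta_1=\pm\bar\nu\psi_2$.

For every $r\ge1$ we have $E|b_1|^r\le e^{-K}K^{r/\gamma}\le r^{r/\gamma}$. Hence Assumption 3 holds for $M\ge M_0(p)$. Also $P(|Y_1|\le1)\ge1/3$, and an invited subject returns at time $t$ with density $e^{-t}$. Hence Assumption 2 holds for $M\ge10$.

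The variable $b_1$ has the same law in both models. The observed laws therefore differ only on $\{|Y_1|\le1,\ m=2,\ t_2>1/2\}$. There, by (19),
$$
f_2^+-f_2^-=20^{-K}\phi(y_1)\{2\sinh(\Delta y_1/2)\}^{2K}\big[\phi\{y_2-\psi_2(t_2)\}-\phi\{y_2+\psi_2(t_2)\}\big],
$$
while $f_2^-\ge\phi(y_1)\phi(y_2)/2$. For $|y_1|\le1$ we have $|2\sinh(\Delta y_1/2)|\le2\Delta$. For $|a|\le1$,
$$
\int\frac{\{\phi(y-a)-\phi(y+a)\}^2}{\phi(y)}\,dy=4\sinh(a^2)\le5 .
$$
The chi-square divergence for one subject is therefore at most $10\cdot400^{-K}(2\Delta)^{4K}\le\Delta^{4K}$.

Choose the least $K$ with $\Delta^{4K}\le1/n$. The divergence for $n$ subjects is then at most $e-1$, so the total variation distance is at most $\sqrt{e-1}/2<1$. Le Cam's two-point inequality and (20) give
$$
\mathcal R_n(\mathcal P_\gamma)\ge c\,\bar\nu^2\ge c\,(20e)^{-2K}\Delta^{4K}K^{2K}. \tag{21}
$$
Our choice of $K$ satisfies $4(1-1/\gamma)K\log K\sim\log n$.

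If $\gamma>2$, then $\Delta^{4K}=n^{-1+o(1)}$ and $K^{2K}=n^{\gamma/(2\gamma-2)+o(1)}$, so the right side of (21) is $n^{-\kappa+o(1)}$. If $\gamma=2$, then $\Delta^{4K}K^{2K}=1$ and $K\sim\log n/(2\log\log n)$, so it is at least $\exp(-C\log n/\log\log n)$. Both models have the same error law and the same visit rule. This completes the proof of Theorem 1. ∎
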